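# Partially factorized variational inference for high-dimensional mixed models with interactions

Claude

*Autonomous unpublished manuscript*

## Summary

Partially factorized variational inference keeps the dependence between a collapsed set of effects and the rest of a mixed model, and treats the remaining terms as independent. Its uncertainty quantification is known not to deteriorate in high dimensions for two crossed factors on a random, exactly balanced design. We determine the order of its accuracy for any number of factors, any collection of interactions and any collapsed set. The random designs may be unbalanced and arbitrarily sparse, and the observation weights may depend on the data. The answer is an explicit formula, valid up to a factor log *n*/log *G*, where *G* is the smallest number of levels of a factor. This factor is bounded when the factors grow polynomially with *n*, and it cannot be removed in general. For hierarchical models, collapsing all non-maximal terms then gives dimension-free accuracy, and no substantially smaller collapsed set does so when cells are well observed.

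*Some key words:* Coordinate ascent; Hoeffding decomposition; Interaction; Random design; Uncertainty quantification.

## 1. Introduction

Interactions between categorical factors are a major source of high dimensionality in mixed models. In small-area estimation, for example, a few demographic and geographic variables generate thousands of random effects (Ghitza & Gelman, 2013). Mean-field variational inference is cheap for such models, but it can understate posterior variances by an arbitrarily large factor.

Goplerud, Papaspiliopoulos & Zanella (2025), henceforth GPZ, proposed a partially factorized family to repair this. They measure accuracy by the uncertainty quantification fraction, the smallest ratio of approximate to target variance over linear functions. Their main guarantee, Theorem 4 of GPZ, bounds this fraction away from zero for two crossed factors on a random biregular design, with the intercept collapsed. For models with interactions, they recommend collapsing exactly those terms in which another term is nested. They support this rule numerically, and point out that their theory covers neither the rule nor realistic binomial weights. The other analyses of crossed designs known to us also exclude interactions; see Section 5.

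Interactions differ from additional crossed factors. Two terms that share a factor have a disconnected co-occurrence graph, with at least one component for each level of that factor. The number of confounded directions therefore grows with the model. Moreover, most cells of a deep interaction may be empty or nearly so, and then the precision matrix does not concentrate around its mean.

In this article we treat general interaction models. Theorem 1 gives matching upper and lower bounds on the uncertainty quantification fraction for every collapsed set, up to the factor $\log n/\log G$. Theorem 2 proves that the rule of GPZ works for hierarchical models, and gives a rate at which the fraction approaches one. Theorem 3 shows that the logarithmic factor in the lower bound is necessary. The main tool is an inequality for the Hoeffding decomposition under a sparse empirical measure, in which the prior pays for poorly observed cells.

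As in the theory of GPZ, accuracy refers to the Gaussian target obtained by fixing the variational distribution of the variance parameters and latent variables. Proofs not given in the text are in the Supplement.

## 2. Generalized linear mixed models with interactions

There are $m$ factors, and factor $j$ has $G_j\ge2$ levels. Row $i=1,\dots,n$ of the design records the levels $x_i=(x_{i1},\dots,x_{im})$. For $S\subseteq\{1,\dots,m\}$, a cell of $S$ is a combination of levels of the factors in $S$. There are $G_S=\prod_{j\in S}G_j$ such cells, with $G_\emptyset=1$.

A model is a family $\mathcal S$ of sets of factors, called terms, with $\emptyset\in\mathcal S$. It is hierarchical if every subset of a term is a term. Each term has an effect $\theta_S$, a real function on the cells of $S$, and the linear predictor is
$$\eta(x)=\sum_{S\in\mathcal S}\theta_S(x_S).$$
The intercept $\theta_\emptyset$ has a flat prior. The other effects have independent centred Gaussian entries, with one variance per term.

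Take a Gaussian likelihood, or a binomial one with Pólya–Gamma augmentation. Fix the variational distribution $q(\phi)$ of the variances and latent variables. By Proposition 4 of GPZ, the resulting target $\pi(\theta)$ is Gaussian, and its precision matrix has quadratic form
$$Q(\theta)=\|\eta\|_w^2+\sum_{S\in\mathcal S\setminus\{\emptyset\}}T_S|\theta_S|^2,\qquad \|f\|_w^2=\sum_{i=1}^nw_if(x_i)^2. \tag{1}$$
Here $T_S>0$ is an expected prior precision. For a function $f$ on the cells of $S$, $|f|$ is its Euclidean norm over all $G_S$ cells. The weights $w_i$ are all equal in the Gaussian case, and are the expected Pólya–Gamma variables in the binomial case. We also allow $w_i=0$, which represents a missing row. The form $Q$ is positive definite whenever $\sum_iw_i>0$.

## 3. Partially factorized variational inference

Partition $\mathcal S$ into collapsed terms $\mathcal C$ and uncollapsed terms $\mathcal U\ne\emptyset$. Let $q^*$ minimize $\mathrm{KL}(q\,\|\,\pi)$ over distributions of the form $q(\theta_{\mathcal C}\mid\theta_{\mathcal U})\prod_{S\in\mathcal U}q(\theta_S)$. Its uncertainty quantification fraction is
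$$\mathrm{UQF}=\inf_{v\ne0}\frac{\operatorname{var}_{q^*}(v^T\theta)}{\operatorname{var}_\pi(v^T\theta)}.$$
By Theorem 1 of GPZ, random-scan coordinate ascent needs of order $1/\mathrm{UQF}$ sweeps to reduce its optimization error by a constant factor. Our bounds therefore describe convergence as well as accuracy.

Put $M(\theta_{\mathcal U})=\min_{\theta_{\mathcal C}}Q(\theta)$, and write $M(\theta_S)$ for its value when every uncollapsed block other than $S$ is zero. Define
$$\rho(Q)=\inf_{\theta_{\mathcal U}\ne0}\frac{M(\theta_{\mathcal U})}{\sum_{S\in\mathcal U}M(\theta_S)}.$$

**Proposition 1.** *We have $\mathrm{UQF}=\rho(Q)\le1$. If $aQ'\le Q\le bQ'$ for a positive definite form $Q'$ and $a,b>0$, then $(a/b)\rho(Q')\le\rho(Q)\le(b/a)\rho(Q')$.*

*Proof.* The marginal precision of $\theta_{\mathcal U}$ under $\pi$ is $M$. The optimizer retains $\pi(\theta_{\mathcal C}\mid\theta_{\mathcal U})$ and replaces $M$ by its block diagonal; see the proof of Proposition 3 of GPZ. The residual $\theta_{\mathcal C}-E(\theta_{\mathcal C}\mid\theta_{\mathcal U})$ is thus independent of $\theta_{\mathcal U}$, with the same law under $\pi$ and $q^*$. Since UQF is invariant under invertible affine maps, it equals $\min\{1,\rho(Q)\}$. Taking a single nonzero block gives $\rho(Q)\le1$. The last claim holds because partial minimization preserves inequalities between forms. ∎

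## 4. Scalability theory for interaction models and practical guidance

### 4.1. Framework for theoretical analysis

Fix $\kappa\ge2$, $\alpha\in(0,1]$ and $\gamma>0$. Throughout, $C$ is a positive constant that depends only on $(m,\kappa,\alpha,\gamma)$ and may change between occurrences.

**Assumption 1** (Random designs). Factor $j$ has prescribed relative level frequencies $p_j(v)>0$ satisfying
$$G_j\sum_vp_j(v)^2\le\kappa,\qquad \max_vp_j(v)\le1-1/\kappa.$$
The $m$ columns of the design are independent uniform arrangements with these frequencies.

The first inequality bounds the coefficient of variation of the level counts. No condition relates $n$ to the number of cells of an interaction. Independent sampling from a product distribution is covered by conditioning on the observed frequencies, provided they satisfy the two inequalities.

The design in Theorem 4 of GPZ is the case $m=2$ with uniform frequencies, conditioned on having no repeated row. For fixed numbers of rows per level, this event has probability bounded away from zero, so our results also apply to that design.

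**Assumption 2** (Weights). Each row belongs to a set $I_0$ with probability $\alpha$, independently of the other rows and of the design. A pair $(w,T)$ is admissible if $\sum_iw_i>0$ and
$$0\le w_i\le\kappa\ \text{ for all }i,\qquad w_i\ge1/\kappa\ \text{ for }i\in I_0,\qquad 1/\kappa\le T_S\le\kappa.$$

The results hold simultaneously for all admissible pairs. The weights may therefore depend on the design and the responses, and may change between iterations of the full algorithm. Rows outside $I_0$ may be deleted by an arbitrary informative mechanism.

Assumption 2 also permits dependent factors. Draw the rows from a product law $P_0$, and let $P$ be any law with $1/\kappa\le P/P_0\le\kappa$. Using independent uniform variables $U_i$, retain row $i$ when $U_i\le P(x_i)/\{\kappa P_0(x_i)\}$. The retained rows are an independent sample from $P$, and they include $I_0=\{i:U_i\le\kappa^{-2}\}$.

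### 4.2. Convergence and accuracy of variational inference

The weighted count of a cell is the sum of $w_i$ over its rows. Let $\Delta_R$ be the largest weighted count among the cells of $R$. Let $d\ge0$ be the smallest weighted count among the cells of all terms. Set
$$G=\min_jG_j,\qquad \ell=\frac{\log n}{\log G}\ge1.$$
With minima over empty sets equal to $\infty$, define
$$h(R)=\min\Big\{G_R\Delta_R,\ \min_{V\in\mathcal C:\,V\supseteq R}G_V\Big\},\qquad 
\Phi=\min\Big\{1,\ \min_{S,S'\in\mathcal U:\,S\ne S'}\frac{\max(G_S,G_{S'})}{h(S\cap S')}\Big\}. \tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-Cn^{-\gamma}$. For every model, every partition $(\mathcal C,\mathcal U)$ and every admissible $(w,T)$,*
$$\frac{\Phi}{C\ell}\le\mathrm{UQF}\le C\ell\,\Phi. \tag{3}$$
*If $d\ge C\ell$, then (3) holds with $\ell$ replaced by one.*

Thus UQF has exactly the order of $\Phi$ in two regimes. In the first, $G\ge n^\varepsilon$ for a fixed $\varepsilon>0$, and the table may be arbitrarily sparse. In the second, every cell of every term has weighted count at least $C\log n$, and the factors may have any sizes.

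The formula has a simple reading. Two uncollapsed terms can exchange any function of their shared factors without changing the likelihood. Factorizing them is harmless when the data say little about such functions, or when a collapsed term of comparable or smaller size can absorb them.

For the crossed model with $\mathcal C=\emptyset$, we get $\Phi=\min(1,G/\sum_iw_i)$. In the two regimes above, the upper bound in Theorem 2 of GPZ therefore has the correct order.

We next consider the rule of GPZ. A term is maximal if no other term contains it.

**Theorem 2.** *Under Assumptions 1 and 2, the following holds with probability at least $1-Cn^{-\gamma}$. Let $\mathcal S$ be any hierarchical model, and let $\mathcal U$ consist of its maximal terms.*

*(i) For every admissible $(w,T)$, $\mathrm{UQF}\ge1/(C\ell)$. If $d\ge C\ell$, then $\mathrm{UQF}\ge1/C$.*

*(ii) If all $w_i=1$ and $d\ge1$, then for arbitrary positive $T_S$,*
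$$\mathrm{UQF}\ge1-C(\ell/d)^{1/2}-C\tau/G. \tag{4}$$
*Here $\tau$ is the largest ratio $T_R/T_F$ with $\emptyset\ne R\subsetneq F\in\mathcal U$, and $\tau=0$ if there is no such pair.*

Since UQF is unchanged by rescaling $Q$, part (ii) covers every Gaussian likelihood. It extends the blessing of dimensionality found by GPZ to unbalanced designs and interactions of any order.

The order $d^{-1/2}$ in (4) cannot be improved. For a biregular design without repeated rows, the stochastic matrix in Theorem 3 of GPZ has trace $G/d$ and rank at most $G$. Its second eigenvalue is therefore at least $(G/d-1)/(G-1)$. For bounded $T_S$ and $G\ge2d$, that theorem then makes $1-\mathrm{UQF}$ at least of order $d^{-1/2}$. Theorem 4 of GPZ states an error of order $d^{-1/4}$, although in their special case $d^{-1/2}$ also follows from Brito et al. (2022).

For binary responses, $w_i=\tanh(b_i/2)/(2b_i)$, where $b_i^2$ is the variational second moment of $\eta(x_i)$. Hence $(4+2b_i)^{-1}\le w_i\le1/4$, and part (i) applies when the $b_i$ are bounded. Without such a bound, Proposition 1 and comparison with unit weights give $\mathrm{UQF}\ge\{C\ell(1+\max_ib_i)\}^{-1}$.

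The factor $\ell$ in the lower bounds is necessary.

**Theorem 3.** *Take the hierarchical model with maximal terms $\{1,2\}$ and $\{1,3\}$, the partition of Theorem 2, and unit weights and precisions. For any integer sequence $2\le G\le n^{1/8}$ there is a random design with the following properties, with probability tending to one. Its smallest factor has $G$ levels, it satisfies Assumption 1 with $\kappa=4$ given its level frequencies, and $\mathrm{UQF}\le8/\ell$.*

In particular, UQF can tend to zero under the rule of GPZ even when the number of levels of every factor diverges.

### 4.3. Practical recommendations

Each iteration factorizes a matrix of order $\dim\theta_{\mathcal C}$, so small collapsed sets are desirable. Theorem 1 limits how small they can be.

**Corollary 1.** *On the event of Theorem 1, let $(w,T)$ be admissible. If $S\neq S'$ are uncollapsed and no collapsed term contains $S\cap S'$, then*
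$$\mathrm{UQF}\le C\ell\max(G_S,G_{S'})/n.$$
*Consequently, any partition with $\mathrm{UQF}>C\ell\max_{S\in\mathcal S}G_S/n$ satisfies*
$$\dim\theta_{\mathcal C}\ge2^{-m}\sum_{S\text{ not maximal}}G_S.$$

For hierarchical models with bounded $\ell$ and a growing number of rows per cell, the rule of GPZ is therefore sufficient and, up to the factor $2^m$, of minimal size.

The corollary also exposes two unsafe choices. With three-way interactions, collapsing only the intercept and main effects leaves a nested pair uncollapsed, so accuracy deteriorates as the cells fill. For non-hierarchical models, nesting is the wrong criterion. If $\mathcal S=\{\emptyset,\{1,2\},\{1,3\}\}$, the rule collapses only the intercept, and accuracy again deteriorates. In such cases (2) can be evaluated for each candidate partition.

The guarantee extends to random slopes on discrete covariates.

**Corollary 2.** *In Theorem 2(i), replace the predictor of row $i$ by $z_i^T\sum_S\theta_S(x_{i,S})$. Let the $z_i$ be independent draws, independent of the design and $I_0$, from a law whose finite support spans $\mathbb R^D$. Let $\theta_S$ take values in a subspace $W_S$, with $W_S\subseteq W_R$ whenever $R\subseteq S$. For $S\ne\emptyset$, let the prior precision of each cell have eigenvalues in $[1/\kappa,\kappa]$. Then $\mathrm{UQF}\ge1/(C\ell)$ with probability at least $1-Cn^{-\gamma}$, where $C$ also depends on the law of $z_i$.*

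## 5. Connections to previous work

Besides GPZ, the closest results concern other algorithms for crossed models. Papaspiliopoulos et al. (2020, 2023) study collapsed Gibbs sampling on balanced designs. Their separation of factor means from contrasts is a precursor of the decomposition used here. Ghosh et al. (2022) and Ghosh & Zhong (2021) allow imbalance for two crossed factors. Pandolfi et al. (2024) analyse the precision spectrum for several crossed factors, and report that conjugate gradient methods struggle under nesting. None of these analyses covers overlapping interaction terms or arbitrary collapsed sets.

General convergence results for coordinate ascent include Lavenant & Zanella (2024) and Caprio et al. (2026). They express rates through conditioning or contraction constants of the target. Our contribution is to evaluate the relevant constant for interaction models.

Stability of analysis-of-variance decompositions under empirical norms goes back to Stone (1994) and Huang (1998), in regimes where the empirical and population norms are equivalent. Deducing approximate orthogonality from expansion within cells is the local-to-global idea of Garland (1973). Gur et al. (2022) develop it for the Efron–Stein decomposition. Norm equivalence and local expansion both fail for the sparse designs allowed here.

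Lemma S1 adapts the argument of Kahn and Szemerédi (Friedman et al., 1989). That regularization can restore concentration in sparse graphs is due to Feige & Ofek (2005) and Le et al. (2017). We also use two standard graph-theoretic devices: splitting vertices of high degree, and orienting a sparse subgraph.

## 6. Limitations and future work

Our constants are not explicit and grow with $m$. For two balanced factors of moderate degree, the bound of GPZ remains more informative numerically. We have not shown that $\ell$ is needed in the upper bound in (3). We control the number of iterations, but do not claim linear cost per iteration when $\mathcal C$ is large. Level counts with unbounded coefficient of variation, slopes on continuous covariates, and accuracy relative to the exact posterior with $\phi$ integrated out are not covered.

---

# Supplementary material

## S1. Proofs of main results

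### S1.1. Notation and tools

Write $a\asymp b$ for $a/C\le b\le Ca$. Let $E_j$ average over the $j$th argument with weights $p_j$. Let $\mathbb H_R$ be the space of functions $f$ on the cells of $R$ with $E_jf=0$ for all $j\in R$. The Hoeffding decomposition is
$$\theta_S=\sum_{R\subseteq S}\theta_{S,R},\qquad \theta_{S,R}=\prod_{j\in R}(1-E_j)\prod_{j\in S\setminus R}E_j\,\theta_S\in\mathbb H_R.$$
It is a linear bijection onto $\bigoplus_{R\subseteq S}\mathbb H_R$. We have $\eta=\sum_R\eta_R$, where $\eta_R=\sum_{S\supseteq R}\theta_{S,R}$ and $R$ ranges over subsets of terms.

The Euclidean operator norm of $E_j$ is $\{G_j\sum_vp_j(v)^2\}^{1/2}\le\kappa^{1/2}$. This and the triangle inequality give
$$|\theta_S|^2\asymp\sum_{R\subseteq S}(G_S/G_R)|\theta_{S,R}|^2. \tag{S1}$$

Put
$$p=\max_{j,v}p_j(v),\qquad L=\log(e/p),\qquad k=4(\gamma+3)(\log n)/L.$$
Since $1/n\le p\le\min\{1,(\kappa/G)^{1/2}\}$, we have $1\le k\le C\ell$. A union of $Cn^3$ events, each of probability at most $Ce^{-kL/4}$, has probability at most $Cn^{-\gamma}$. All union bounds over cells, levels and thresholds below are of this kind, because each set of factors has at most $n$ occupied cells.

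We use four known facts.

**(F1)** A hypergeometric variable with mean at most $\mu$ is at least $r>0$ with probability at most $(e\mu/r)^r$. A binomial $(N,\alpha)$ variable is below $\alpha N/2$ with probability at most $e^{-\alpha N/8}$.

**(F2)** For a uniform permutation $\sigma$ of $\{1,\dots,N\}$ and nonnegative functions $\psi_i$,
$$E\prod_i\psi_i\{\sigma(i)\}\le\prod_i\Big\{N^{-1}\sum_j\psi_i(j)^2\Big\}^{1/2}$$
(Carlen et al., 2006, Theorem 1.1).

**(F3)** Consider a countable class of centred functions on a finite population, with values in $[-1,1]$ and variances at most $\nu$. Let $Z$ and $Z'$ be the suprema of their sums over $N$ draws without and with replacement, respectively. With probability at least $1-e^{-t}$,
$$Z\le EZ'+\{2t(N\nu+2EZ')\}^{1/2}+t/3$$
(Tolstikhin et al., 2014, Theorem 2).

**(F4)** For an integer $1\le b\le B$, a set of at most $B$ elements has at most $(eB/b)^b$ subsets of size at most $b$. Also $(eB/b)^b\ge\max(eB,e^b)$, so $\sum_{1\le b\le B}(eB/b)^{-2kb}\le(eB)^{-k}$.

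### S1.2. A lemma on random permutations

**Lemma S1.** *Let $1\le s\le N$ and $B=N/s$. Let $(J_u)$ and $(J'_v)$ each be a family of disjoint subsets of $\{1,\dots,N\}$, with sizes in $[s,2s]$. For a uniform permutation $\sigma$, put $A_{uv}=\#\{i\in J_u:\sigma(i)\in J'_v\}$. Then $\|A-EA\|\le C(sk)^{1/2}$ with probability at least $1-4(eB)^{-k}$.*

*Proof.* The matrix has at most $B$ rows and columns. Its row and column sums are at most $2s$, and $EA_{uv}\le4s/B$. It suffices to bound $|f^T(A-EA)g|$ for $f,g$ in $1/4$-nets of the unit spheres, which gives at most $81^B\le e^{5B}$ pairs. Put $\delta=(s/k)^{1/2}/B$. Call $(u,v)$ light if $|f_ug_v|\le\delta$, and heavy otherwise.

*Light pairs.* Let $Z=\sum_{\rm light}f_ug_v(A_{uv}-EA_{uv})$ and $\lambda=\pm1/(2\delta)$. By (F2), the inequality $1+y\le e^y$, and $e^y-1-y\le y^2$ for $|y|\le1$,
$$\log Ee^{\lambda Z}\le\tfrac12\sum_{\rm light}EA_{uv}\,(e^{2\lambda f_ug_v}-1-2\lambda f_ug_v)\le8\lambda^2s/B=2kB.$$
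Thus $|Z|>16(sk)^{1/2}$ has probability at most $2e^{-6kB}$. The union over the nets has probability at most $2e^{-kB}\le2(eB)^{-k}$.

*Discrepancy.* For index sets $X,Y$, write $A(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$. Take integers $1\le a\le b\le B$ and sets with $|X|\le a$ and $|Y|\le b$. Put
$$t=\frac{sa}{kb},\qquad \mu=\frac{4sab}{B}=\frac{4tkb^2}{B},\qquad r=e^2\mu+30kb(1+\log_+t).$$
The variable $A(X,Y)$ is hypergeometric with mean at most $\mu$. We have $\log\{r/(e\mu)\}\ge\max\{1,\log(eB/b)-\log t\}$, and hence
$$(1+\log_+t)\log\{r/(e\mu)\}\ge\log(eB/b).$$
By (F1), $A(X,Y)\ge r$ has probability at most $(eB/b)^{-30kb}$.

For given $b$ there are at most $(eB/b)^{3b}$ choices of $(a,X,Y)$. By (F4), the bounds $A(X,Y)\le r$ and their transposes all hold, except with probability $2(eB)^{-k}$. Combining them with $A(X,Y)\le2sa=2tkb$ gives
$$\frac{A(X,Y)}{(ab)^{1/2}}\le C(sk)^{1/2}\Big\{\delta(ab)^{1/2}+\frac{\min(t,1+\log_+t)}{t^{1/2}}\Big\}. \tag{S2}$$
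For $a>b$, the same bound holds with $t=sb/(ka)$.

*Heavy pairs.* Their expected contribution satisfies
$$\sum_{\rm heavy}|f_ug_v|EA_{uv}\le4s/(B\delta)=4(sk)^{1/2}.$$
Order the $|f_u|$ decreasingly. For $a=1,2,4,\dots$, let $X_a$ contain the indices with rank in $[a,2a)$, and let $\xi_a$ be $a^{1/2}$ times the $a$th largest value. Then $\xi_a\le1$ and $\sum_a\xi_a^2\le2$. Define $Y_b$ and $\zeta_b$ in the same way from $g$.

A block $X_a\times Y_b$ contains a heavy pair only if $\delta(ab)^{1/2}<1$. Therefore
$$\sum_{\rm heavy}|f_ug_v|A_{uv}\le\sum_{a,b:\ \delta(ab)^{1/2}<1}\xi_a\zeta_b\frac{A(X_a,Y_b)}{(ab)^{1/2}}.$$
Over this dyadic range, both terms in braces in (S2) have bounded sums in either index when the other is fixed. Indeed, the first gives a geometric series with terms below one, and the second decays geometrically in $|\log t|$. The Schur test bounds the last display by $C(sk)^{1/2}$. ∎

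### S1.3. Stability of the Hoeffding decomposition

Let $I$ be either $\{1,\dots,n\}$ or $I_0$, and write $\langle f,g\rangle_I=\sum_{i\in I}f(x_i)g(x_i)$. Let $P_V$ be the orthogonal projection in $\mathbb R^I$ onto functions of $x_V$. In the next lemma, the size of a cell is its number of rows in $I$.

Call a cell of size $N$ $s$-small if $N<s$ or $N\le se^{L/2-2}$. For any other cell, $B=N/s$ satisfies
$$B\ge1,\qquad eB\ge\max(e,e^{L/2-1})\ge e^{L/4}. \tag{S3}$$

**Lemma S2.** *With probability at least $1-Cn^{-\gamma}$, the following hold for both choices of $I$ and all integers $s\ge k$.*

*(a) If $V\subsetneq R$ and $f\in\mathbb H_R$, then $\|P_Vf\|_I\le Ck^{1/2}|f|$.*

*(b) If $V\subsetneq R$, no $s$-small cell of $V$ contains a cell of $R$ of size at least $s$.*

*(c) If neither of $R,R'$ contains the other, $f\in\mathbb H_R$ and $g\in\mathbb H_{R'}$, then*
$$|\langle f,g\rangle_I|\le C(k/s)^{1/2}\|f\|_I\|g\|_I+\big(Ck^{1/2}|f|+\|f^<\|_I\big)\|g\|_I+\|f\|_I\|g^<\|_I,$$
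*where $f^<$ and $g^<$ are the restrictions to cells of size less than $s$.*

*Proof.* Condition on $I$. Parts (b) and (c) are trivial for $s>n$, so take $s\le n$.

(a) Choose $j\in R\setminus V$ and condition on all other columns. Within a cell of $R\setminus\{j\}$ of size $N$, column $j$ is a sample without replacement. Let $N_v$ be its level counts. We claim that, except with probability $ne^{-kL}$,
$$\sum_v\{N_v-Np_j(v)\}^2\le CkN. \tag{S4}$$

Suppose first that $N\ge kL^2$. Apply (F3) to the functions $(\psi-E_j\psi)/2$, with $\psi$ in a countable dense subset of the Euclidean unit ball, and take $t=kL$. Here $\nu\le p$ and $EZ'\le N^{1/2}$. The square root of the left side of (S4) is thus at most $C\{N^{1/2}+(kLNp)^{1/2}+kL\}$. Since $pL\le1$ and $kL\le(kN)^{1/2}$, this proves (S4).

Suppose instead that $N<kL^2$. We have $epL^2\le16e^{-L/2}$, so (F1) gives $\operatorname{pr}(N_v\ge16k)\le e^{-8kL}$. If all $N_v<16k$, the left side of (S4) is at most $16kN+N^2p\le CkN$. This proves the claim.

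Take a union bound over the occupied cells $u$ of $R\setminus\{j\}$. Since $E_jf=0$, the Cauchy–Schwarz inequality gives
$$\|P_Vf\|_I^2\le\|P_{R\setminus\{j\}}f\|_I^2=\sum_u\frac1{N_u}\Big[\sum_v\{N_{uv}-N_up_j(v)\}f(u,v)\Big]^2\le Ck|f|^2.$$

(b) It suffices to treat $R=V\cup\{j\}$ and a cell of $V$ of size $N\le se^{L/2-2}$. Given the columns in $V$, each subcell has hypergeometric size with mean at most $Np\le se^{-L/2-1}$. By (F1), it reaches size $s$ with probability at most $e^{-kL/2}$. Take a union bound over cells, levels and $s$.

(c) Put $V=R\cap R'$ and condition on the columns in $R$. Fix a cell of $V$ that is not $s$-small, with size $N$. Apply an independent uniform permutation to the vectors $x_{i,R'\setminus R}$ among its $N$ rows in $I$. This changes neither the law of the design nor the sizes of the cells of $R$ and $R'$.

Condition on the design before this permutation. Inside the fixed cell, split each cell of $R$ or $R'$ of size at least $s$ into pieces with sizes in $[s,2s]$, and apply Lemma S1 to these pieces.

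The functions $f^>=f-f^<$ and $g^>=g-g^<$ are constant on pieces and vanish off them. Each piece has at least $s$ rows. Hence, simultaneously for all $f,g$,
$$\Big|\sum f^>g^>-N^{-1}\sum f^>\sum g^>\Big|\le C(k/s)^{1/2}\Big\{\sum(f^>)^2\sum(g^>)^2\Big\}^{1/2},$$
where the sums run over the $N$ rows. By (S3), the failure probability is at most $4e^{-kL/4}$. On $s$-small cells of $V$, both functions vanish by (b).

Take a union bound over cells and $s$, and sum over the cells of $V$, to obtain
$$|\langle f^>,(1-P_V)g^>\rangle_I|\le C(k/s)^{1/2}\|f\|_I\|g\|_I.$$
Part (c) now follows from (a) and the identity
$$\langle f,g\rangle_I=\langle P_Vf,g\rangle_I+\langle f^>,(1-P_V)g^>\rangle_I+\langle f^<,(1-P_V)g\rangle_I+\langle f^>,(1-P_V)g^<\rangle_I.\qquad∎$$

To pass to arbitrary admissible weights, we must control the cells in which $I_0$ is under-represented. Put $s_1=\lceil2000k/\alpha^2\rceil$. Call a cell of a nonempty set of factors deficient if it has $N\ge s_1$ rows, of which fewer than $\alpha N/2$ lie in $I_0$.

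**Lemma S3.** *With probability at least $1-Cn^{-\gamma}$, the following holds for all $R\ne R'$. Each row that lies in deficient cells of both $R$ and $R'$ can be assigned to one of these two cells, so that no cell receives more than $6k$ rows.*

*Proof.* Sizes now refer to all $n$ rows. By (F1) and a union bound, we may assume that every deficient cell has size at most $8kL/\alpha$. As $L\le e^{L/2}$, such a cell is $s_1$-small. By Lemma S2(b), no row then lies in two deficient cells when $R$ and $R'$ are nested.

Otherwise put $V=R\cap R'$. By Lemma S2(b), only cells of $V$ that are not $s_1$-small can contain deficient cells of $R$ or $R'$. Fix one, of size $N$, and put $B=N/s_1$. Introduce a uniform permutation and condition as in the proof of Lemma S2(c).

Inside this cell, choose sets $X$ and $Y$ of cells of $R$ and $R'$, each cell having size at least $s_1$. Let $b=|X|+|Y|\le2B$. Let $y$ be the larger of the numbers of rows covered by $X$ and by $Y$.

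The number of rows covered by both is hypergeometric with mean at most $y^2/N$. Given the design, all chosen cells are deficient with probability at most $e^{-\alpha y/8}$, because cells on the same side are disjoint. With $r=3kb$, the probability that they are all deficient and share at least $r$ rows is at most
$$e^{-\alpha y/8}\Big(\frac{ey^2}{Nr}\Big)^r\le\Big(\frac{256r}{e\alpha^2N}\Big)^r\le\Big(\frac{b}{2eB}\Big)^{3kb}.$$
The first inequality follows by maximizing over $y$, the maximum being at $y=16r/\alpha$.

There are at most $(2eB/b)^b$ choices of $(X,Y)$. By (F4) and (S3), the total probability is at most $e^{-kL/4}$. After a union bound over the cells of $V$, any $b$ deficient cells of $R$ and $R'$ share at most $3kb$ rows. One of these cells therefore meets at most $6k$ of the shared rows. Assign those rows to it, remove it, and repeat. ∎

**Proposition S1.** *With probability at least $1-Cn^{-\gamma}$, we have $|I_0|\ge\alpha n/2$, and the following hold for all families $f_R\in\mathbb H_R$.*

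*(a) For all weights satisfying Assumption 2,*
$$\sum_R\|f_R\|_w^2\le C\Big\|\sum_Rf_R\Big\|_w^2+C\ell\sum_{R\ne\emptyset}|f_R|^2.$$

*(b) For unit weights, if $R\ne R'$ and all cells of $R$ and $R'$ have at least $d\ge1$ rows, then*
$$|\langle f_R,f_{R'}\rangle_w|\le C(\ell/d)^{1/2}\|f_R\|_w\|f_{R'}\|_w.$$

*Proof.* The bound on $|I_0|$ follows from (F1). Work also on the events of Lemmas S2 and S3. For $R'\subsetneq R$, Lemma S2(a) gives
$$|\langle f_R,f_{R'}\rangle_I|=|\langle P_{R'}f_R,f_{R'}\rangle_I|\le Ck^{1/2}|f_R|\,\|f_{R'}\|_I. \tag{S5}$$

For (b), the case $d<k$ follows from the Cauchy–Schwarz inequality. Otherwise, take all rows as $I$ and use (S5), or Lemma S2(c) with $s=d$. The restrictions $f^<$ vanish, and $|f_R|\le d^{-1/2}\|f_R\|_I$.

For (a), take $I=I_0$. In Lemma S2(c), choose $s$ of order $k$ so that the first coefficient is at most $2^{-m-2}$, and use $\|f^<\|_I\le s^{1/2}|f|$. Expand $\|\sum_Rf_R\|_{I_0}^2$, bound the cross terms by (S5) and Lemma S2(c), and apply Young's inequality. This gives
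$$\sum_R\|f_R\|_{I_0}^2\le2\Big\|\sum_Rf_R\Big\|_{I_0}^2+Ck\sum_{R\ne\emptyset}|f_R|^2\le C\mathcal E, \tag{S6}$$
where $\mathcal E=\|\sum_Rf_R\|_w^2+k\sum_{R\ne\emptyset}|f_R|^2$. The norm $|f_\emptyset|$ does not occur, because $\emptyset$ is always the smaller set in (S5).

Write $f_R=f_R^0+f_R^1$, where $f_R^1$ is the restriction to deficient cells and $f^1_\emptyset=0$. A non-deficient cell with $N_0$ rows in $I_0$ has at most $2N_0/\alpha+s_1$ rows. For $R=\emptyset$, the term $s_1$ is unnecessary because $|I_0|\ge\alpha n/2$. Hence (S6) gives $\sum_R\|f_R^0\|_w^2\le C\mathcal E$. The triangle inequality then gives $\|\sum_Rf_R^1\|_w^2\le C\mathcal E$.

For distinct nonempty $R,R'$, split the shared rows according to the assignment in Lemma S3. The Cauchy–Schwarz inequality yields
$$|\langle f_R^1,f_{R'}^1\rangle_w|\le(6\kappa k)^{1/2}\big(|f_R|\,\|f_{R'}^1\|_w+\|f_R^1\|_w\,|f_{R'}|\big).$$
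Expanding the square and applying Young's inequality once more,
$$\sum_R\|f_R^1\|_w^2\le2\Big\|\sum_Rf_R^1\Big\|_w^2+Ck\sum_{R\ne\emptyset}|f_R|^2\le C\mathcal E.$$
Since $k\le C\ell$, part (a) follows. ∎

### S1.4. Proofs of Section 4

*Proof of Theorem 1.* Work on the event of Proposition S1, and define
$$Q^0(\theta)=\sum_R\Big\{\|\eta_R\|_w^2+\sum_{S\supseteq R,\ S\ne\emptyset}(G_S/G_R)|\theta_{S,R}|^2\Big\}.$$
By (S1), $Q\le CQ^0$ and $\sum_{R\neq\emptyset}|\eta_R|^2\le CQ$. Proposition S1(a) and (S1) then give $Q^0\le C\ell Q$.

If $d$ exceeds a sufficiently large multiple of $\ell$, we can use $|\eta_R|^2\le\|\eta_R\|_w^2/d$ to absorb the last term of Proposition S1(a) into its left side. In that case $Q^0\le CQ$. By Proposition 1, it remains to show that $\rho(Q^0)\asymp\Phi$.

*Reduction to scalar forms.* Choose a Euclidean orthonormal basis of each $\mathbb H_R$ that diagonalizes $\|\cdot\|_w^2$, and express every $\theta_{S,R}$ in it. This change of variables acts within blocks, so it preserves $\rho$. It turns $Q^0$ into a direct sum of forms, one for each $R$ and each eigenvalue $\lambda$. After multiplication by $G_R$, such a form is
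$$G_R\lambda\Big(\sum_{S\supseteq R}t_S\Big)^2+\sum_{S\supseteq R}\tilde G_St_S^2,$$
where $\tilde G_\emptyset=0$ and $\tilde G_S=G_S$ otherwise. The value $\rho(Q^0)$ is the minimum of $\rho$ over the summands that have an uncollapsed variable.

Minimizing a summand over its collapsed variables leaves
$$\Lambda\Big(\sum t_S\Big)^2+\sum\tilde G_St_S^2,\qquad \frac1\Lambda=\frac1{G_R\lambda}+\sum_{V\in\mathcal C:\,V\supseteq R}\frac1{\tilde G_V}. \tag{S7}$$
The unlabelled sums run over the $J\le2^m$ uncollapsed terms containing $R$, and $1/0=\infty$.

*The scalar forms.* If $J=1$, then $\rho=1$. If $J\ge2$, let $S_1$ and $S_2$ have the smallest and second smallest $\tilde G_S$, and put $b=G_{S_2}$. The vector with $t_{S_1}=1$, $t_{S_2}=-1$ and all other entries zero gives $\rho\le b/(\Lambda+b)$.

Conversely, $t_{S_1}^2\le J\{(\sum t_S)^2+\sum_{S\ne S_1}t_S^2\}$. It follows that $\sum(\Lambda+\tilde G_S)t_S^2$ is at most $(J+1)(1+\Lambda/b)$ times the form in (S7). Therefore $\rho\asymp\min(1,b/\Lambda)$. Here $b$ is the minimum of $\max(G_S,G_{S'})$ over distinct uncollapsed $S,S'\supseteq R$.

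*The worst summand.* For fixed $R$, the quantity $b/\Lambda$ is smallest at the largest eigenvalue $\lambda_R$. Clearly $\lambda_R\le\Delta_R$.

For the reverse bound, let $u$ be a cell attaining $\Delta_R$, and take $f=\bigotimes_{j\in R}f_j$ with
$$f_j(u_j)=1,\qquad f_j(v)=-\frac{p_j(u_j)}{1-p_j(u_j)}\quad(v\ne u_j).$$
Then $f\in\mathbb H_R$ and $\|f\|_w^2\ge\Delta_R$. Assumption 1 gives $|f_j|^2\le1+\kappa^3$. Hence $\lambda_R\asymp\Delta_R$, and
$$\rho(Q^0)\asymp\min\Big[1,\ \min_{S\ne S'\in\mathcal U}\ \min_{R\subseteq S\cap S'}\max(G_S,G_{S'})\Big\{\frac1{G_R\Delta_R}+\sum_{V\in\mathcal C:\,V\supseteq R}\frac1{\tilde G_V}\Big\}\Big].$$

If $R\subseteq R'$, each cell of $R$ is a union of $G_{R'}/G_R$ cells of $R'$, so $G_R\Delta_R\le G_{R'}\Delta_{R'}$. The expression in braces is therefore smallest at $R=S\cap S'$. Replacing $\tilde G_\emptyset$ by $G_\emptyset=1$ does not affect the truncated minimum. The sum in braces is then within a factor $2^m+1$ of its largest term, which is $1/h(S\cap S')$. Thus $\rho(Q^0)\asymp\Phi$. ∎

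*Proof of Theorem 2.* The intersection of two distinct maximal terms is a collapsed term. Hence $h(S\cap S')\le G_{S\cap S'}$ and $\Phi=1$, which proves (i).

For a maximal term $F$, we have $\eta_F=\theta_{F,F}$. In the minimum defining $M(\theta_F)$, set the collapsed effect of each $R\subsetneq F$ to $-\theta_{F,R}$, and set the others to zero. By (S1) and $G_F/G_R\ge G$,
$$M(\theta_F)\le\|\eta_F\|_w^2+(1+C\tau/G)\,T_F|\theta_F|^2. \tag{S8}$$

For unit weights, Proposition S1(b) gives $\|\eta\|_w^2\ge(1-\epsilon)\sum_R\|\eta_R\|_w^2$ with $\epsilon=C(\ell/d)^{1/2}$. If $\epsilon\ge1$, there is nothing to prove. Otherwise, for every $\theta$,
$$(1-\epsilon)\sum_{F\in\mathcal U}M(\theta_F)\le(1+C\tau/G)\,Q(\theta).$$
Minimizing over $\theta_{\mathcal C}$ gives $\mathrm{UQF}\ge(1-\epsilon)/(1+C\tau/G)$, which implies (4). ∎

*Proof of Theorem 3.* Put $b=\lfloor\ell/8\rfloor\ge1$. Give factor 1 exactly $\lfloor n/(2b)\rfloor$ levels with $2b$ rows each, and add any remaining rows to one level. Draw all entries of columns 2 and 3 independently and uniformly from $\{1,\dots,G\}$. Finally, shuffle the rows.

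With probability tending to one, all frequencies in columns 2 and 3 lie in $[1/(2G),3/(2G)]$. Those in column 1 are at most $2/G_1$, and $G_1\ge\max(G,3)$ for large $n$. This gives the first two claims.

Call a level of factor 1 split if it has $b$ rows with $(x_2,x_3)=(1,1)$, $b$ rows with $(x_2,x_3)=(2,2)$, and no others. Levels with $2b$ rows are split independently, each with probability at least $G^{-4b}\ge n^{-1/2}$. Since $b=O(\log n)$, two split levels $u,u'$ exist with probability tending to one.

Let $\theta_{\{1,2\}}$ equal $1$ at $(u,1)$ and $(u',2)$, equal $-1$ at $(u,2)$ and $(u',1)$, and vanish elsewhere. Let $\theta_{\{1,3\}}$ be the negative of the same array. The two effects cancel on every row, so $M(\theta_{\mathcal U})\le8$.

Each effect separately sums to zero over the rows of any level of any factor. It is therefore orthogonal in $\mathbb R^n$ to every collapsed term, and $M(\theta_{\{1,2\}})=M(\theta_{\{1,3\}})=4b+4$. Proposition 1 gives $\mathrm{UQF}\le1/(b+1)\le8/\ell$. ∎

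*Proof of Corollary 1.* If no collapsed term contains $R=S\cap S'$, then
$$h(R)=G_R\Delta_R\ge\sum_iw_i\ge\alpha n/(2\kappa),$$
and Theorem 1 gives the first claim.

Now let $S\subsetneq F$ be terms. If no collapsed term contained $S$, both $S$ and $F$ would be uncollapsed and the first claim would apply to them. Under the stated lower bound on UQF, we therefore have $\dim\theta_{\mathcal C}\ge G_S$ for each of the at most $2^m$ non-maximal terms. ∎

*Proof of Corollary 2.* Apply the Hoeffding decomposition coordinatewise. For each $z$ in the support, the weights $w_i1(z_i=z)$ satisfy the bounds of Assumption 2 relative to $I_0\cap\{i:z_i=z\}$, with $\alpha$ replaced by $\alpha\operatorname{pr}(z_i=z)$. Work on the intersection of the corresponding events of Proposition S1. Each value of $z$ then has positive total weight, so $Q$ is positive definite.

Apply Proposition S1(a) to $f_R=z^T\eta_R$ and sum over $z$. Together with (S1), this gives
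$$\sum_R\sum_iw_i\{z_i^T\eta_R(x_{i,R})\}^2\le C\ell\,Q(\theta).$$
For $R\subsetneq F$, the function $\theta_{F,R}$ takes values in $W_F\subseteq W_R$. The choice of collapsed effects that led to (S8) is therefore still available, and
$$M(\theta_F)\le\sum_iw_i\{z_i^T\eta_F(x_{i,F})\}^2+C|\theta_F|^2.$$
Sum over $F\in\mathcal U$, minimize over $\theta_{\mathcal C}$, and apply Proposition 1. ∎
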